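# Which Control Families Are Universal? A Complete Criterion Under Bias and Gain, and a Signed-Graph Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control family has the universal approximation property (UAP) if compositions of its flow maps approximate every orientation-preserving diffeomorphism uniformly on compact sets. We characterize the UAP for all families that admit a bias and a scalar gain, that is, the substitutions $f\mapsto f(a\,\cdot+b)$ with $0<a\le 1$. The family need not contain any linear field, and its flows need not be reversible. For Lipschitz fields in dimension $d\ge2$, there are exactly three obstructions: a common drift, monotonicity with respect to a cone, and a constraint on volume. Locally Lipschitz fields have two more. For symmetric Lipschitz families, the UAP holds if and only if the Jacobians have no common invariant subspace and some divergence is nonconstant. For sign-constrained families, we decide monotonicity from the interaction graph: a strongly connected signed graph forces it only if the graph is cooperative, competitive, or of monotone cyclic type. As applications, we characterize the universal diagonal affine invariant families and determine the strictly minimal families asked for by Duan and Cai.

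## I. Introduction

A residual network can be viewed as a discretized control system, and its architecture then specifies a set $\mathcal F$ of vector fields, called a control family [1]. The maps that the architecture can express at large depth are the limits of compositions of flows of these fields. A basic problem is to recognize, from $\mathcal F$ alone, when these limits include all orientation-preserving (OP) diffeomorphisms.

Several sufficient conditions for approximation or interpolation are known. Li, Lin and Shen [2] treated restricted affine invariant families containing a well function, and Tabuada and Gharesifard [3] treated activations that solve a quadratic differential equation. Interpolation was studied in [4], [5]. Duan and Cai [6] proved that for $d\ge2$ it suffices to add the single field ReLU to the family $\mathcal F_0$ of affine fields. They also covered diagonal affine invariant families generated by a field each of whose components is nonlinear in every variable. Further nonlinearities were treated in [7]. The closest result to ours is the recent theorem of Cai and Tai [8]: for $d\ge2$, the family $\mathcal F_0\cup\{\pm\psi\}$ is universal exactly when $\psi$ has nonconstant divergence and is not projective.

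Each of these results either makes all linear fields available or allows every flow to be reversed. Many models do neither. Their weight matrices may be sparse, symmetric, restricted in sign, or absent. What usually remains is the freedom to shift the input and to scale it down. This leads to the question studied here: *which control families with a bias and a scalar gain are universal?*

The answer is a short list of obstructions, each of which can be read from the fields and their Jacobians. Our contributions are the following.

1. We give a necessary and sufficient condition for the UAP of every locally Lipschitz family with a bias and a gain (Theorem 1). For symmetric Lipschitz families, it reduces to linear algebra and a divergence test (Theorem 2).
2. We determine the signed interaction graphs that obstruct the UAP (Theorem 3). Among strongly connected graphs, they are exactly those behind the cooperative and competitive systems of Hirsch [9] and the cyclic feedback systems of Mallet-Paret, Smith and Sell [10], [11]. This is a converse to those theories: for any other strongly connected graph, the compatible time-dependent systems approximate every OP diffeomorphism.
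3. We obtain exact criteria for diagonal affine invariant families, for sign-constrained neural ODEs, and for the finite families of [6, Section IV-B]. We also settle dimension one, and $L^p$ approximation in the symmetric Lipschitz case.

The proofs use two classical structure theorems: Cartan's classification of irreducible linear Lie algebras of infinite type, and the theory of San Martin and Tonelli for matrix semigroups with interior. The last step of the proof of Theorem 1 uses quadratic Taylor terms as in [8], with an additional averaging argument that removes the need for $-\psi$.

Section II states the results and Section III proves them. Section IV contains the applications, and Section V concludes.

## II. Notations and main results

### A. Universal approximation property

A *control family* is a nonempty set $\mathcal F$ of locally Lipschitz fields on $\mathbb R^d$. It is *Lipschitz* if each field is globally Lipschitz, and *symmetric* if $\mathcal F=-\mathcal F$. Let $\phi_f^t$ be the flow of $f$, on its open domain of definition, and put
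$$
\mathcal H(\mathcal F)=\{\phi_{f_n}^{t_n}\circ\cdots\circ\phi_{f_1}^{t_1}\mid f_i\in\mathcal F,\ t_i\ge0,\ n\in\mathbb N\}.
$$

**Definition 1.** $\mathcal F$ has the *UAP* if, for every OP $C^1$ diffeomorphism $\Psi$ of $\mathbb R^d$, compact set $\Omega$ and $\varepsilon>0$, some $\Phi\in\mathcal H(\mathcal F)$ is defined on $\Omega$ and satisfies $\|\Phi-\Psi\|_{C(\Omega)}\le\varepsilon$.

Let $\mathcal S=\mathcal S(\mathcal F)$ be the set of locally Lipschitz fields $g$ such that each $\phi_g^t$, $t\ge0$, is a uniform limit of maps in $\mathcal H(\mathcal F)$ on every compact subset of its domain. We use the following standard consequences of the product and commutator formulas. See [6, Proposition 3 and Lemmas 4, 6] and, for local flows, [8, Proposition 2.3 and Lemma 3.3]. The last item goes back to [12].

**Proposition 1.**

1. $\mathcal S$ is a convex cone containing $\mathcal F$. It contains every locally Lipschitz field that is a locally uniform limit of its elements, and $\mathcal S(\mathcal S)=\mathcal S$.
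2. The smooth fields $g$ with $\pm g\in\mathcal S$ form a Lie algebra under $[g,h]=Dh\,g-Dg\,h$.
3. If $\mathcal S$ contains all polynomial fields, then $\mathcal F$ has the UAP.

If an affine map $x\mapsto Bx+b$ and its inverse belong to $\mathcal H(\mathcal S)$, then conjugating flows gives
$$
g\in\mathcal S\quad\Longrightarrow\quad B^{-1}g(B\,\cdot+b)\in\mathcal S. \tag{1}
$$

### B. Zoom invariance and Jacobians

**Definition 2.** $\mathcal F$ is *zoom invariant* if $f(a\,\cdot+b)\in\mathcal S$ for all $f\in\mathcal F$, $a\in(0,1]$ and $b\in\mathbb R^d$.

Each of the following conditions implies zoom invariance. The last two do so by (1).

- **(Z1)** The fields $f(a\,\cdot+b)$ belong to $\mathcal F$. This covers the affine, diagonal affine and restricted affine invariant families of [2], [6]. It also covers networks whose first layer has a free bias and a weight matrix that may be scaled down.
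- **(Z2)** $\mathcal S$ contains the constant fields and $\pm x$. This covers every family containing $\mathcal F_0$.
- **(Z3)** $\mathcal S$ contains the constant fields, and every nonconstant $f\in\mathcal F$ is positively homogeneous of degree one.

The *Jacobian cone* $\mathcal C$ is the smallest closed convex cone of matrices that contains $Df(x)$ for every $f\in\mathcal F$ and almost every $x$. It is *irreducible* if its elements have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$.

**Definition 3** (cf. [13])**.** Let $1\le k\le d-1$. A closed set $K\subset\mathbb R^d$ with $\mathbb RK=K$ is a *cone of rank $k$* if there is a splitting $\mathbb R^d=P\oplus Q$ with $\dim P=k$, $P\subset K$ and $K\cap Q=\{0\}$.

For example, a $k$-dimensional subspace has rank $k$, and the union of an orthant with its negative has rank one.

### C. Main results

Consider the following properties of $\mathcal F$. Conditions on derivatives are understood almost everywhere.

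- **(O1) Drift.** There is $\ell\ne0$ such that $\ell\cdot f\ge0$ for all $f\in\mathcal F$.
- **(O2) Monotonicity.** There is a cone $K$ of some rank such that $e^AK\subset K$ for all $A\in\mathcal C$.
- **(O3) Volume.** Either $\operatorname{div}f\ge0$ for all $f\in\mathcal F$, or $\operatorname{div}f\le0$ for all $f\in\mathcal F$, or every $f\in\mathcal F$ has constant divergence.
- **(O4) Holomorphy.** Some real matrix $J$ with $J^2=-I$ commutes with every element of $\mathcal C$.
- **(O5) Finite dimension.** Some finite-dimensional Lie algebra of polynomial fields contains $\mathcal F$, the constant fields and the field $x$.

**Theorem 1.** *Let $d\ge2$. A zoom invariant family has the UAP if and only if none of (O1)–(O5) holds. If the family is Lipschitz, it has the UAP if and only if none of (O1)–(O3) holds.*

For instance, $\mathcal F_0\cup\{\psi\}$ has the UAP whenever $\psi$ is Lipschitz with nonconstant divergence. The case $\psi=\mathrm{ReLU}$ is the main result of [6]. For symmetric families, full affine control can be replaced by irreducibility.

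**Theorem 2.** *Let $d\ge2$. A symmetric, Lipschitz, zoom invariant family has the UAP if and only if $\mathcal C$ is irreducible and some field has nonconstant divergence.*

Without symmetry, (O2) is the difficult condition to check. We decide it for families constrained by signs.

The *signed graph* $G$ of $\mathcal F$ has vertices $1,\dots,d$. For $i\ne j$ and $s=\pm1$, it has an arc $j\to i$ of sign $s$ if $s\,\partial_jf_i>0$ on a set of positive measure for some $f\in\mathcal F$. Arcs of both signs may join the same vertices.

We call $\mathcal F$ *entrywise* if $sE_{ij}\in\mathcal C$ for each such arc, where $E_{ij}$ is a matrix unit. This holds whenever $\mathcal F$ is stable under $f\mapsto E_{ii}f(A\,\cdot)$ for all $i$ and all diagonal $A$ with diagonal entries in $(0,1]$. To see this, let $A\to E_{jj}$ in the Jacobian $E_{ii}\,Df\,A$.

**Definition 4.** A signed graph is *obstructed* if it has one of the following types.

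- **(G1) Reducible:** it is not strongly connected.
- **(G2) Cooperative:** there are $\epsilon_i=\pm1$ such that every arc $j\to i$ has sign $\epsilon_i\epsilon_j$.
- **(G3) Competitive:** there are $\epsilon_i=\pm1$ such that every arc $j\to i$ has sign $-\epsilon_i\epsilon_j$.
- **(G4) Monotone cyclic:** ignoring directions, each vertex has at most two neighbours, and all arcs joining the same two vertices have the same sign.

**Theorem 3.** *Let $d\ge2$. An entrywise family satisfies (O2) if and only if its signed graph is obstructed. In particular, given a signed graph $G$, the family of all smooth Lipschitz fields whose signed graph is contained in $G$ has the UAP if and only if $G$ is not obstructed.*

All four types can be recognized in time linear in the size of the graph. As an example, a directed cycle of length four with one negative arc is obstructed. Adding an arc of either sign between two opposite vertices removes the obstruction.

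## III. Theorem proofs

### A. Linear tools

Let $\Gamma$ be the semigroup generated by the matrices $e^A$, $A\in\mathcal C$, and let $\mathfrak g$ be the Lie algebra generated by $\mathcal C$. We work with the mollified family
$$
\mathcal F^\sharp=\Big\{\rho*f\ \Big|\ f\in\mathcal F,\ \rho\in C_c^\infty,\ \rho\ge0,\ \int\rho=1\Big\}.
$$
Its fields are smooth, and their Jacobians generate $\mathcal C$ as a closed convex cone. Every $f\in\mathcal F$ is a locally uniform limit of such fields. Hence $\mathcal H(\mathcal F^\sharp)$ approximates every map in $\mathcal H(\mathcal F)$ on compact subsets of its domain.

**Lemma 1.** *If $K$ is closed and $\Gamma K\subset K$, then every $\Phi\in\mathcal H(\mathcal F)$ satisfies $\Phi(x)-\Phi(y)\in K$ whenever $x,y$ lie in its domain and $x-y\in K$.*

*Proof.* It suffices to consider one flow of a field $g\in\mathcal F^\sharp$. The difference $\delta=x-y$ of two trajectories solves
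$$
\dot\delta=A(t)\delta,\qquad A(t)=\int_0^1Dg\big(y(t)+r\delta(t)\big)\,dr\in\mathcal C.
$$
Approximating $A(t)$ by piecewise constant functions shows that the fundamental matrix lies in the closure of $\Gamma$. ∎

A linear Lie algebra $\mathfrak h\subset\mathfrak{gl}_d(\mathbb R)$ has *finite type* if, for some $n\ge2$, no nonzero homogeneous polynomial field of degree $n$ has all its Jacobians in $\mathfrak h$. Otherwise it has *infinite type*. We need the following part of Cartan's classification, in its real form [14], [15].

**Proposition 2.** *Let $d\ge2$, and let $\mathfrak h\subset\mathfrak{gl}_d(\mathbb R)$ be irreducible and of infinite type. Then either $\mathfrak h$ commutes with a real matrix $J$ satisfying $J^2=-I$, or $\mathfrak h$ is one of*
$$
\mathfrak{gl}_d,\qquad \mathfrak{sl}_d,\qquad \mathfrak{sp}(\omega),\qquad \mathfrak{sp}(\omega)\oplus\mathbb RI,
$$
*where $\omega$ is a linear symplectic form.*

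We also use the accessibility theorem [16]: if a set of matrices generates the Lie algebra of a connected matrix group, then the semigroup generated by their forward exponentials has nonempty interior in that group. The interior $\Sigma^\circ$ of a semigroup $\Sigma$ satisfies $\Sigma\Sigma^\circ\cup\Sigma^\circ\Sigma\subset\Sigma^\circ$. If it contains $I$, then $\Sigma$ is the whole group.

The next lemma is due to San Martin and Tonelli [17], [18]; see [19] for a formulation by cones in exterior powers. The Appendix proves it in the form needed here. Eigenvalues are ordered by decreasing modulus.

**Lemma 2.** *Let $\Sigma\ne SL_d(\mathbb R)$ be a subsemigroup of $SL_d(\mathbb R)$ with nonempty interior.*

1. *There is $k\in\{1,\dots,d-1\}$ such that $|\lambda_k(h)|>|\lambda_{k+1}(h)|$ for all $h\in\Sigma^\circ$.*
2. *Fix $h\in\Sigma^\circ$, and let $P$ and $Q$ be its spectral subspaces for the first $k$ and the remaining eigenvalues. Then $\overline{\Sigma P}\cap Q=\{0\}$. Thus $\overline{\Sigma P}$ is a $\Sigma$-invariant cone of rank $k$.*

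**Lemma 3.** *Every invertible real matrix $g$ is a limit of real matrices that have the same determinant and eigenvalue moduli as $g$, and that have a power which is diagonalizable with positive eigenvalues.*

*Proof.* Join the real Jordan blocks belonging to each eigenvalue by small entries. This keeps the characteristic polynomial and makes the matrix conjugate to its companion matrix. Now move the roots slightly along their circles, symmetrically under complex conjugation, until they are distinct and have arguments in $\pi\mathbb Q$. The corresponding companion matrix has the required properties. ∎

### B. Proof of Theorem 1 (necessity)

This part does not use zoom invariance. In the cases (O3) and (O4), we may replace $\mathcal F$ by $\mathcal F^\sharp$, which has the same property.

Under (O1), we have $\ell\cdot\Phi(x)\ge\ell\cdot x$. Translation by $-\ell$ cannot be approximated.

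Under (O2), take nonzero vectors $p\in P$ and $q\in Q$. Lemma 1 gives $\Phi(p)-\Phi(0)\in K$. Since $K$ is closed and $q\notin K$, an OP linear map sending $p$ to $q$ cannot be approximated.

Under (O3), Liouville's formula shows that the Jacobian determinant of each $\Phi$ is everywhere at least one, everywhere at most one, or constant. Suppose that $\Phi_n\to\Psi$ uniformly on a closed ball $B$. For large $n$, the set $\Phi_n(B)$ lies in any given neighbourhood of $\Psi(B)$. By degree theory, it also contains any given compact subset of $\Psi(\operatorname{int}B)$. Hence $|\Phi_n(B)|\to|\Psi(B)|$. A diffeomorphism that increases the volume of one ball and decreases that of another cannot be approximated.

Under (O4), all maps $\Phi$ are holomorphic for $J$, and so are their uniform limits on open balls.

Under (O5), let $\mathfrak L$ be the Lie algebra, and let $m$ bound the degrees of its fields. For $f,g\in\mathfrak L$, the pullback of $g$ by $\phi_f^t$ equals $e^{t\operatorname{ad}f}g\in\mathfrak L$ on the domain of the flow. Pull back the constant fields and the field $x$ by $\Phi$. This shows that $M=(D\Phi)^{-1}$ and $M\Phi$ are polynomial of degree at most $m$. By Cramer's rule, each component of $\Phi$ changes sign at most $dm$ times on a segment in its domain. Therefore $x\mapsto x+\sin(x_1)e_2$ cannot be approximated on a long segment of the $x_1$-axis. ∎

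### C. Proof of Theorem 1 (sufficiency)

Assume that none of (O1)–(O5) holds. Zoom invariance and Proposition 1(1), applied to Riemann sums, give
$$
g(a\,\cdot+b)\in\mathcal S\qquad(g\in\mathcal F^\sharp,\ 0<a\le1,\ b\in\mathbb R^d). \tag{2}
$$

**Step 1: constant and linear fields.** Letting $a\to0$ shows that $\mathcal S$ contains each constant field $f(b)$, $f\in\mathcal F$. Since (O1) fails, these vectors generate $\mathbb R^d$ as a convex cone. Thus $\mathcal S$ contains all constant fields. By (2), it then contains
$$
\lim_{a\to0}\frac{g(ax+b)-g(b)}a=Dg(b)x.
$$
Hence $x\mapsto Ax$ belongs to $\mathcal S$ for all $A\in\mathcal C$, and $\Gamma\subset\mathcal H(\mathcal S)$.

**Step 2: $\mathfrak g=\mathfrak{gl}_d$.** The algebra $\mathfrak g$ is irreducible, because a nontrivial invariant subspace would give (O2).

Let $\mathfrak L$ be the space of smooth fields whose Jacobians lie in $\mathfrak g$. The identity
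$$
D[g,h]=Dh\,Dg-Dg\,Dh+(g\cdot\nabla)Dh-(h\cdot\nabla)Dg
$$
shows that $\mathfrak L$ and $\mathfrak L+\mathbb Rx$ are Lie algebras. The homogeneous Taylor terms of a field in $\mathfrak L$, at any point, also belong to $\mathfrak L$. If $\mathfrak g$ had finite type, $\mathfrak L$ would therefore consist of polynomials of bounded degree. It would contain $\mathcal F^\sharp$ and hence $\mathcal F$, giving (O5).

So $\mathfrak g$ has infinite type. Since (O4) fails, it is one of the four algebras displayed in Proposition 2.

For $\mathfrak{sl}_d$ and $\mathfrak{sp}(\omega)$, all divergences vanish. Suppose that $\mathfrak g=\mathfrak{sp}(\omega)\oplus\mathbb RI$ and $d\ge4$. For $g\in\mathcal F^\sharp$, the Lie derivative of $\omega$ along $g$ is $c\,\omega$, where $c=\frac2d\operatorname{div}g$. This form is closed, so $\mathrm dc\wedge\omega=0$. Since $d\ge4$, the function $c$ is constant. All these cases give (O3). For $d=2$, we have $\mathfrak{sp}(\omega)\oplus\mathbb RI=\mathfrak{gl}_2$. Thus $\mathfrak g=\mathfrak{gl}_d$.

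**Step 3: $\Gamma=GL_d^+$.** By accessibility, $\Gamma$ has nonempty interior. So does the semigroup
$$
\Sigma=\{(\det g)^{-1/d}g\mid g\in\Gamma\}\subset SL_d.
$$
If $\Sigma\ne SL_d$, Lemma 2 gives (O2). Hence every matrix in $SL_d$ has a positive multiple in $\Gamma$.

Since (O3) fails, $\mathcal C$ contains a matrix of positive trace. Multiplying an element of $\Gamma^\circ$ by a large forward exponential of this matrix gives an element of $\Gamma^\circ$ with determinant greater than one. By Lemma 3, there is such an element $g$ that is diagonalizable with positive eigenvalues.

Choose $R\in SL_d$ that permutes an eigenbasis of $g$ cyclically, up to signs, and choose $c>0$ with $cR\in\Gamma$. Then $(Rg^n)^d=\pm(\det g)^nI$, and so
$$
(cRg^n)^{2d}=c^{2d}(\det g)^{2n}I\in\Gamma^\circ.
$$
For large $n$, this scalar exceeds one. A matrix of negative trace gives a scalar below one in the same way. The open additive semigroup $\{t\mid e^tI\in\Gamma^\circ\}$ thus contains rational numbers of both signs, and therefore contains zero. Hence $\Gamma=GL_d^+$, and $\mathcal F_0\subset\mathcal S$.

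**Step 4: quadratic fields.** Let $\mathcal Q$ be the closed convex cone of homogeneous quadratic fields in $\mathcal S$. By (1), it is invariant under $GL_d^+$. By (2), it contains
$$
q_{g,b}(x)=\tfrac12D^2g(b)(x,x)=\lim_{a\to0}\frac{g(ax+b)-g(b)-aDg(b)x}{a^2}
$$
for all $g\in\mathcal F^\sharp$ and $b\in\mathbb R^d$.

We claim that $\mathcal Q$ is a linear space. For $q\in\mathcal Q$, let $\bar q$ be the average of $R^{-1}q(R\,\cdot)$ over $R\in SO(d)$. Given $x$, let $R$ be the rotation by $\pi$ in a plane containing $x$ and $\bar q(x)$. Then
$$
\bar q(x)=\bar q(-x)=\bar q(Rx)=R\bar q(x)=-\bar q(x),
$$
so $\bar q=0$. If $-q\notin\mathcal Q$, some linear functional is nonnegative on $\mathcal Q$ and positive at $q$. It is then positive at $\bar q$, a contradiction. This proves the claim.

By Pieri's rule, the homogeneous fields of degree $n\ge2$ form the direct sum of two inequivalent irreducible $SL_d$-modules. One consists of the divergence-free fields. The other consists of the *radial* fields $p(x)x$, with $p$ a scalar polynomial. We show that $\mathcal Q$ lies in neither summand.

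Since (O3) fails, some $g\in\mathcal F^\sharp$ has nonconstant divergence. Then $\operatorname{div}q_{g,b}=\nabla(\operatorname{div}g)(b)\cdot x$ is nonzero for some $b$.

Suppose next that every $q_{g,b}$ is radial. Then $\partial_i\partial_jg_k=\alpha_i\delta_{jk}+\alpha_j\delta_{ik}$ for smooth functions $\alpha_i$. For $i\ne k$, equality of mixed derivatives gives
$$
\partial_i\alpha_i=\partial_k\partial_i^2g_k=0,\qquad \partial_k\alpha_i=2\partial_i\alpha_k=4\partial_k\alpha_i.
$$
Thus $\alpha$ is constant, and $g$ is a projective field $b+Ax+(\alpha\cdot x)x$. Projective fields form a finite-dimensional Lie algebra, so this gives (O5).

Therefore $\mathcal Q$ contains all homogeneous quadratic fields.

**Step 5: all polynomial fields.** Suppose that $\mathcal S$ contains all polynomial fields of degree at most $n$, where $n\ge2$. By Proposition 1(2), it contains both signs of
$$
[x_1^2e_1,x_1^ne_2]=nx_1^{n+1}e_2,\qquad
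[x_1^ne_2,x_1x_2e_1]=x_1^{n+1}e_1-nx_1^nx_2e_2.
$$
The first field is nonzero and divergence-free. The second has divergence $x_1^n$. By (1) and the decomposition in Step 4, $\mathcal S$ contains all homogeneous fields of degree $n+1$. Induction and Proposition 1(3) give the UAP.

Finally, a globally Lipschitz field that is holomorphic or polynomial is affine. For Lipschitz families, each of (O4) and (O5) therefore implies (O3). ∎

### D. Proof of Theorem 2

If $\mathcal C$ is reducible, then (O2) holds. If all divergences are constant, then (O3) holds.

Conversely, assume the two stated conditions. By symmetry, (O1) would force $\ell\cdot f=0$ for all $f$, which would make $\ell^\perp$ invariant under $\mathcal C$. Symmetry and a nonconstant divergence exclude (O3), and hence also (O4) and (O5).

Step 2 above used the failure of (O2) only to obtain irreducibility, so $\mathfrak g=\mathfrak{gl}_d$. Since $\mathcal C$ is a linear space, $\Gamma$ is a group. It therefore equals $GL_d^+$, which preserves no cone of any rank. Theorem 1 applies. ∎

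### E. Proof of Theorem 3

We first reduce the problem to a question about signs.

Let $1\le k\le d-1$. A *$k$-orientation* of $G$ is an alternating function $\chi$, with values $\pm1$, on ordered $k$-tuples of distinct vertices, such that
$$
\chi(i,R)=s\,\chi(j,R) \tag{3}
$$
for every arc $j\to i$ of sign $s$ and every $(k-1)$-tuple $R$ avoiding $i$ and $j$.

Any alternating sign function $\chi$ defines an orthant $N_\chi\subset\bigwedge^k\mathbb R^d$, generated by the vectors $\chi(i_1,\dots,i_k)\,e_{i_1}\wedge\dots\wedge e_{i_k}$. Since $e^{tsE_{ij}}=I+tsE_{ij}$ for $i\ne j$, condition (3) says exactly that these matrices preserve $N_\chi$ for $t\ge0$.

**Lemma 4.** *Let $G$ be strongly connected, and let $\Sigma$ be the semigroup generated by the matrices $e^{tsE_{ij}}$, $t\ge0$, associated with its arcs. If $\Sigma\ne SL_d$, then $G$ has a $k$-orientation for some $k$.*

*Proof.* Brackets along directed paths show that the matrices $sE_{ij}$ generate $\mathfrak{sl}_d$. Thus $\Sigma^\circ\ne\emptyset$. Take $k,h,P,Q$ from Lemma 2, and let $p$ span $\bigwedge^kP$. Let $\pi$ be the linear functional on $\bigwedge^k\mathbb R^d$ induced by projection onto $P$ along $Q$, normalized by $\pi(p)=1$.

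Lemma 2 gives $\pi(gp)\ne0$ for all $g\in\Sigma$. Since $\Sigma$ is connected and contains $I$, these numbers are positive. Let $N$ be the closed convex cone generated by $\Sigma p$. It is $\Sigma$-invariant, and $\pi\ge0$ on $N$. The subspaces $N\cap(-N)$ and $\operatorname{span}N$ are invariant under $\Sigma$, and hence under $\mathfrak{sl}_d$. Irreducibility of $\bigwedge^k\mathbb R^d$ gives
$$
N\cap(-N)=\{0\},\qquad \operatorname{span}N=\textstyle\bigwedge^k\mathbb R^d. \tag{4}
$$

We next show that every positive diagonal matrix $D$ preserves $N$, although $D$ need not belong to $\Sigma$. Conjugation by $D$ multiplies each $E_{ij}$ by a positive number, so $D\Sigma D^{-1}=\Sigma$. The action of $DhD^{-1}\in\Sigma$ on $\bigwedge^k\mathbb R^d$ has a simple dominant eigenvalue with eigenvector $Dp$. By (4), some vector in $N$ has a nonzero spectral component along $Dp$. Applying even powers to this vector and rescaling shows that $Dp\in N\cup(-N)$.

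The positive diagonal matrices form a connected set, and $p\in N$. Hence (4) forces $Dp\in N$. It follows that $D\Sigma p=\Sigma Dp\subset N$, and so $DN\subset N$.

Now let $v=\sum_Jv_Je_J\in N$, where $J$ runs over the $k$-element sets of vertices. Fix such a set $J$, and let $D_t$ multiply the coordinates in $J$ by $t$. Then $t^{-k}D_tv\to v_Je_J$ as $t\to\infty$, so $v_Je_J\in N$. Together with (4), this shows that $N$ is an orthant $N_\chi$. Its invariance under $\Sigma$ gives (3). ∎

The next proof uses the exchange of two particles at a junction, which is familiar from configuration spaces of graphs [20]. Linear systems whose $k$th exterior power preserves the standard orthant were studied in [21].

**Lemma 5.** *A strongly connected signed graph has a $k$-orientation for some $k$ if and only if it has type (G2), (G3) or (G4). In that case, $k$ and $\chi$ can be chosen so that $\chi$ is the sign pattern of the maximal minors of a $k\times d$ matrix.*

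*Proof.* Let $\chi$ be a $k$-orientation. By (3), all arcs joining the same two vertices have the same sign.

If $k=1$, condition (3) is (G2) with $\epsilon_i=\chi(i)$.

If $k=d-1$, write $\chi(i_1,\dots,i_{d-1})=\epsilon_m\operatorname{sgn}(m,i_1,\dots,i_{d-1})$, where $m$ is the missing vertex. Condition (3) becomes $\epsilon_j=-s\epsilon_i$, which is (G3).

Let $2\le k\le d-2$. Suppose that a vertex $o$ has three distinct neighbours $u,v,w$, joined to it with signs $s_u,s_v,s_w$. Choose a $(k-2)$-tuple $R$ avoiding these four vertices. Moving one entry at a time through $o$ gives
$$
\begin{aligned}
\chi(u,v,R)&=s_us_w\,\chi(w,v,R)\\
&=s_vs_w\,\chi(w,u,R)=\chi(v,u,R).
\end{aligned}
$$
This contradicts alternation, so (G4) holds.

Conversely, the same formulas define orientations in the cases (G2) and (G3). For $k=1$ and $k=d-1$, every alternating form is decomposable, so these signs are realized by minors.

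In the case (G4), the underlying undirected graph is a path or a cycle. Number its vertices consecutively, and choose $\epsilon_i$ so that the edge $\{i,i+1\}$ has sign $\epsilon_i\epsilon_{i+1}$. Either (G2) holds, or $d\ge3$ and the closing edge $\{d,1\}$ has sign $-\epsilon_1\epsilon_d$. In the latter case,
$$
\chi(i,j)=\epsilon_i\epsilon_j\operatorname{sgn}(j-i)
$$
satisfies (3). It is the sign pattern of the minors of the matrix with columns $\epsilon_i(1,i)^T$. ∎

*Proof of Theorem 3.* Suppose that $G$ is not obstructed. Lemmas 4 and 5 give $\Sigma=SL_d$. For an entrywise family, $\Sigma\subset\Gamma$, so (O2) fails.

Now let $G$ be obstructed. This direction holds for every family. Each $A\in\mathcal C$ is a diagonal matrix plus a nonnegative combination of the matrices $sE_{ij}$ associated with arcs. In the case (G1), some nonempty proper set of vertices has no outgoing arc, and its coordinate subspace is invariant.

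Otherwise, take $\chi$ and a matrix $M$ realizing it from Lemma 5. By (3) and the Lie product formula, each $e^A$ preserves $N_\chi$. Let $K$ be the union of the $k$-planes that have a basis whose wedge product lies in $N_\chi$. This set is invariant and contains the coordinate $k$-planes. It is closed because the Grassmannian is compact. By the Cauchy–Binet formula, $M$ is injective on each of these planes, so $K\cap\ker M=\{0\}$. Thus (O2) holds.

The family in the last assertion of the theorem satisfies (Z1), is entrywise, and has graph $G$. It contains the constant fields and $\sin(x_1)e_1$, so (O1) and (O3) fail. Theorem 1 completes the proof. ∎

## IV. Discussion

Except in Section IV-D, we assume $d\ge2$.

### A. Diagonal and radial families

A family is *restricted affine invariant* [2] if it is stable under $f\mapsto Df(A\,\cdot+b)$, where $D$ is diagonal with entries in $\{0,\pm1\}$ and $A$ is diagonal with entries in $[-1,1]$. Here $D$ denotes a matrix, not a derivative. Affine and diagonal affine invariant families are special cases.

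**Corollary 1.** *A restricted affine invariant Lipschitz family has the UAP if and only if its graph is strongly connected and $\partial_if_i$ is nonconstant for some $f\in\mathcal F$ and some $i$.*

*Proof.* The family is symmetric, zoom invariant and entrywise. Hence $\mathcal C$ is irreducible exactly when the graph is strongly connected. Also $E_{ii}f\in\mathcal F$ has divergence $\partial_if_i$. Apply Theorem 2. ∎

For example, the family generated by $(\mathrm{ReLU}(x_1)+x_d,\,x_1,\dots,x_{d-1})$ has the UAP. This field has one nonlinear dependence, while [6, Theorem 2] requires $d^2$ of them for such families.

Theorem 2 also applies to models with no weight matrices. Let $f(x)=x/(1+|x|)$. Its divergence is nonconstant. A subspace invariant under its Jacobians is invariant under all matrices $xx^T$, so it is $\{0\}$ or $\mathbb R^d$. Thus $\{\pm f(a\,\cdot+b)\}$ has the UAP. The Euler steps of these fields are radial layers in the sense of Rezende and Mohamed [22]. Compositions of radial layers alone therefore approximate every OP diffeomorphism.

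### B. Sign-constrained networks

Let $\mathcal W$ be a set of $d\times d$ matrices defined by restricting each entry to one of $\{0\}$, $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$. Its off-diagonal restrictions define a signed graph. Let $\sigma$ be an elementwise activation that is Lipschitz, nondecreasing, nonaffine and takes both signs, such as $\tanh$.

**Corollary 2.** *The family $\{\sigma(Wx+b)\mid W\in\mathcal W,\ b\in\mathbb R^d\}$ has the UAP if and only if the graph of $\mathcal W$ is not obstructed and both signs are allowed somewhere on the diagonal.*

*Proof.* The family satisfies (Z1), and $\mathcal C=\mathcal W$. The choice $W=0$ excludes (O1). If both signs are allowed on the diagonal, the corresponding choices $W=\pm E_{ii}$ exclude (O3). Otherwise (O3) holds. Apply Theorems 1 and 3. ∎

In a network of excitatory and inhibitory neurons, every strongly connected wiring with one reciprocally connected excitatory–inhibitory pair passes the graph test.

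### C. Strictly minimal families

Duan and Cai [6, Section IV-B] ask for the strictly minimal universal subfamilies of their finite family. We answer this for
$$
\mathcal F^*=\{\pm E_{ij}x,\ \pm e_i,\ \pm\mathrm{ReLU}\mid 1\le i,j\le d\}.
$$
The negative affine fields must be included. Read literally, with nonnegative times and only the fields $+E_{ij}x$ and $+e_i$, the families in [6, Corollary 2] are cooperative and hence not universal.

**Corollary 3.** *A subfamily of $\mathcal F^*$ has the UAP if and only if*

1. *its signed graph is not obstructed;*
2. *it contains a constant field;*
3. *for some sign $s$, it contains $s\,\mathrm{ReLU}$ together with either $-s\,\mathrm{ReLU}$ or some $-sE_{ii}x$.*

*Thus the strictly minimal subfamilies consist of an arc-minimal unobstructed graph, one constant field, and one pair as in item 3. The least size is $5$ for $d=2$ and $d+4$ for $d\ge3$.*

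*Proof.* If item 1 fails, (O2) holds. If item 2 fails, the origin is fixed. Item 3 is exactly the failure of (O3).

Conversely, item 1 and Lemmas 4 and 5 give $SL_d\subset\mathcal H(\mathcal F)$. By item 2 and (1), all constant fields lie in $\mathcal S$. This excludes (O1) and gives (Z3), so Theorems 1 and 3 apply.

A strongly connected graph has at least $d$ arcs, with equality only for a directed cycle. For $d\ge3$, such a cycle has type (G4), and doubling one arc with the opposite sign makes it unobstructed. For $d=2$, the two fields $E_{12}x$ and $-E_{21}x$ suffice. ∎

### D. Dimension one

The averaging in Step 4 requires rotations. On the line, there are consequently obstructions of higher order, one of which is the convexity found in [6].

**Proposition 3.** *A zoom invariant family on $\mathbb R$ fails to have the UAP if and only if there are $m\in\{0,1,2,3\}$ and a sign $s$ such that $sf^{(m)}\ge0$, as a distribution, for all $f\in\mathcal F$.*

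*Proof.* Suppose that no such pair exists. For $m=0,1,2,3$ in turn, subtract the Taylor terms of degree less than $m$ in (2), divide by $a^m$, and let $a\to0$. This gives $\pm x^m\in\mathcal S$. The brackets $[x^2,x^n]=(n-2)x^{n+1}$ then give all polynomial fields.

Conversely, suppose that such a pair exists, and pass to $\mathcal F^\sharp$. For trajectories $x_1<x_2<x_3<x_4$, consider the four quantities
$$
x_1,\qquad \log(x_2-x_1),\qquad \log\frac{x_3-x_2}{x_2-x_1},\qquad
\log\frac{(x_4-x_3)(x_2-x_1)}{(x_4-x_2)(x_3-x_1)}.
$$
Their time derivatives are positive multiples of divided differences of the field, of orders $0,1,2,3$ respectively. The quantity of order $m$ can thus change in only one direction, whereas increasing diffeomorphisms can change it in both. ∎

### E. The $L^p$-UAP for continuous functions

**Corollary 4.** *Let $1\le p<\infty$, and let $\mathcal F$ be symmetric, Lipschitz and zoom invariant. Then $\mathcal H(\mathcal F)$ is dense in $L^p(\Omega,\mathbb R^d)$ for every cube $\Omega$ if and only if $\mathcal C$ is irreducible, some field is nonaffine, and some field is not divergence-free.*

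*Proof.* If $P$ is a nontrivial invariant subspace and $\ell\perp P$, then $\ell\cdot\Phi$ is constant along $P$ by Lemma 1. This property passes to $L^p$ limits, as does being affine. Volume-preserving maps cannot approximate a constant map. This proves necessity.

For sufficiency, (O1) fails as in the proof of Theorem 2. A nonaffine Lipschitz field excludes (O4) and (O5). By Step 2 and the presence of a nonzero trace, $\mathfrak g$ is either $\mathfrak{gl}_d$ or $\mathfrak{sp}(\omega)\oplus\mathbb RI$ with $d\ge4$. The semigroup $\Gamma$ is the corresponding connected group, so it contains the positive scalars. Call a field *conservative* if it is divergence-free in the first case and Hamiltonian in the second.

We claim that $\mathcal S$ contains all smooth conservative fields. If some divergence is nonconstant, this follows from the proofs of Theorems 1 and 2. Otherwise, all Taylor terms of degree $n\ge2$ of fields in $\mathcal F^\sharp$ are conservative. Both signs of these terms lie in $\mathcal S$, by (2), symmetry and induction on $n$. For each $n$, some such term is nonzero, because a nonaffine Lipschitz field is not a polynomial. The conservative fields of degree $n$ form an irreducible module under $SL_d$ or $Sp(\omega)$, respectively, so (1) gives all of them. Approximating potentials by polynomials in $C^1$ proves the claim.

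Let $h$ be a continuous target on $\Omega$. Choose small, congruent, disjoint closed grid cubes with centres $c_i$ that cover all but a small part of $\Omega$. Choose distinct points $y_i$ close to $h(c_i)$.

First apply $x\mapsto\lambda x$ with $\lambda>0$ small. Then translate the shrunken cubes, moving their centres radially from $\lambda c_i$ to $c_i$, and next from $(c_i)$ to $(y_i)$ through configurations of distinct points. For small $\lambda$, the cubes stay disjoint. Cutting off the potentials of constant fields realizes this motion by a time-dependent conservative field, whose flow can be approximated by the claim.

The field can be supported in a ball depending only on $\Omega$ and $h$, so the uncovered part of $\Omega$ has uniformly bounded image. The resulting map is therefore arbitrarily close to $h$ in $L^p$. ∎

### F. The role of the hypotheses

None of the five obstructions can be omitted. Each of the following zoom invariant families satisfies exactly one of them, in order: the Lipschitz fields with $f_1\ge0$; the Lipschitz fields with $\partial_jf_i\ge0$ for $i\ne j$; the Lipschitz fields with $\operatorname{div}f\ge0$; the holomorphic polynomial fields, for even $d$; and the projective fields.

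The gain cannot be omitted either. Consider the compactly supported smooth fields with $\operatorname{div}(e^{x_1}f)=0$. This family is symmetric and invariant under shifts, and it satisfies none of (O1)–(O3). Its flows preserve the measure $e^{x_1}dx$, so the volume argument of Section III-B shows that it lacks the UAP.

## V. Conclusion

For Lipschitz control families with a bias and a gain in dimension at least two, universal approximation fails only through drift, monotonicity or volume. The monotonicity condition reduces to an invariant subspace for symmetric families with a nonconstant divergence, and to four types of graphs for entrywise families. These criteria extend those of [6] and [8] to models with constrained weights and irreversible flows.

Two problems remain outside our results. For a general Jacobian cone, deciding (O2) is a classical controllability problem for bilinear systems, and we give no closed-form test for it. For families without zoom invariance, the last example shows that further obstructions occur.

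## Appendix: Proof of Lemma 2

The first part follows the Weyl group argument of [17], [18].

**Part 1.** Call a matrix *regular* if it has distinct positive eigenvalues. Its *attracting flag* is formed by its eigenvectors in decreasing order of the eigenvalues, and this flag attracts an open dense set of complete flags. Let $\mathcal A$ be the set of attracting flags of regular elements of $\Sigma^\circ$. It is nonempty by Lemma 3.

Any $V'\in\mathcal A$ can be sent to any $V\in\mathcal A$ by an element of $\Sigma^\circ$. Indeed, let $V$ be the attracting flag of $h\in\Sigma^\circ$. The open set $\Sigma^\circ V'$ meets the basin of $V$. A power of $h$ moves a point of this intersection into $(\Sigma^\circ)^{-1}V$, which is an open neighbourhood of $V$.

For a flag $V=(V_i)$, let $\kappa_i(g,V)$ be the logarithm of the norm of the map $V_i/V_{i-1}\to gV_i/gV_{i-1}$, with Euclidean quotient norms. The vector $\kappa$ lies in $Z=\{z\in\mathbb R^d\mid\sum z_i=0\}$ and satisfies
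$$
\kappa(g'g,V)=\kappa(g',gV)+\kappa(g,V).
$$
For $V\in\mathcal A$, the set
$$
Z_V=\{\kappa(g,V)\mid g\in\Sigma^\circ,\ gV=V\}
$$
is a nonempty open additive semigroup in $Z$.

The closed convex cone $L$ generated by $Z_V$ does not depend on $V\in\mathcal A$. To see this, choose $u,u'\in\Sigma^\circ$ with $uV'=V$ and $u'V=V'$. If $gV=V$, then $\kappa(u'g^nu,V')/n\to\kappa(g,V)$.

Suppose that some element of $\Sigma^\circ$ has $|\lambda_k|=|\lambda_{k+1}|$. By Lemma 3, $\Sigma^\circ$ contains a diagonalizable matrix $g_0$ with positive eigenvalues and $\lambda_k=\lambda_{k+1}$. Let $V$ be the flag of an ordered eigenbasis. Both $V$ and every flag differing from it only in the $k$th subspace are attracting flags of regular matrices near $g_0$. They all belong to $\mathcal A$.

Let $g\in\Sigma^\circ$ fix $V$, with $\kappa_k(g,V)\ne\kappa_{k+1}(g,V)$. Then $g$ has a second eigenline in $V_{k+1}/V_{k-1}$. It therefore fixes a flag $V'\in\mathcal A$ for which $\kappa(g,V')$ is $\kappa(g,V)$ with entries $k$ and $k+1$ exchanged. Such vectors $\kappa(g,V)$ are dense in $Z_V$, so $L$ is invariant under this exchange.

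If assertion 1 fails for every $k$, then $L$ is invariant under all permutations. The permutations of any $z\in Z$ sum to zero, so $L=-L$. Since $L$ has interior, $L=Z$. The rational points of the open set $Z_V$ then generate $Z$ as a convex cone, so a nonempty sum of them, with repetitions, is zero. Thus $\Sigma^\circ$ contains a matrix all of whose eigenvalues have modulus one. Lemma 3 gives $I\in\Sigma^\circ$, contrary to $\Sigma\ne SL_d$.

**Part 2.** Let $m(g)$ be the determinant of the $P\to P$ block of $g$ in the splitting $P\oplus Q$. Suppose that $m(g)=0$ for some $g\in\Sigma^\circ$. A connected neighbourhood $U\subset\Sigma^\circ$ of $g$ then contains matrices $g_\pm$ with $\pm m(g_\pm)>0$.

Put $\mu=\det(h|_P)$. As $n\to\infty$, the matrices $\mu^{-2n}\bigwedge^k(g_\pm h^{2n})$ converge to rank-one matrices whose nonzero eigenvalues are $m(g_\pm)$. For large $n$, the dominant eigenvalues of these two matrices therefore have opposite signs. But Part 1 shows that the dominant eigenvalue of $\bigwedge^k(g'h^{2n})$ is real, nonzero and continuous in $g'\in U$. This is a contradiction.

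Hence $\Sigma^\circ P\cap Q=\{0\}$. Since $\Sigma^\circ\Sigma\subset\Sigma^\circ$, the set $\Sigma P$ avoids the open set $(\Sigma^\circ)^{-1}(Q\setminus\{0\})$. This open set contains $h^{-1}(Q\setminus\{0\})=Q\setminus\{0\}$, so $\overline{\Sigma P}\cap Q=\{0\}$. Finally, $P=hP\subset\Sigma P$, which completes the proof. ∎
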